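# Sharp Tensor Train Ranks of the Smoothed Moreau–Yosida Penalty for Almost Sure State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antil, Dolgov and Onwunta treat almost sure state constraints by a Moreau–Yosida penalty of weight $\gamma$. They smooth it by a softplus function of width $\varepsilon$, so that the multiplier and the gradient can be stored as tensor trains. We determine how large the ranks of these trains must be. For an elliptic equation with affine random data whose $k$th term is $O(k^{-p})$, $p>1$, the logarithm of the rank is $O(\varepsilon^{-1/(2p)})$ up to a logarithmic factor. This holds uniformly in the control and in the number and order of the variables, and the exponent is sharp. For $\varepsilon\asymp\gamma^{-1/2}$ and tolerance $\gamma^{-\kappa}$, $\kappa>3/4$, the worst-case log-rank at the penalized optimal control has exact order $(\sqrt\gamma\log\gamma)^{1/(2p)}$. Without smoothing, its order is at least $\gamma^{\kappa/(3p)}$. Smoothing therefore saves a superpolynomial factor, but the ranks can remain superpolynomial even at a fixed tolerance.

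## 1. Introduction

### 1.1. Informal statement of results

Let $\xi_1,\xi_2,\dots\in[-1,1]$ be independent random variables, and consider

$$
\min_{u\in\mathcal U_{ad}}\mathbb E[J(y,u)]\quad\text{such that}\quad A(\xi)y:=-\nabla\cdot(a(\cdot,\xi)\nabla y)=f+u,\quad y|_{\partial D}=0,\quad y\ge\psi\ \text{a.s.}\tag{1.1}
$$

Write $s=y-\psi$. The method of [1] replaces (1.1) by

$$
\min_{u\in\mathcal U_{ad}}\mathbb E\Big[J(y,u)+\frac\gamma2\|g_\varepsilon(s)\|_{L^2(D)}^2\Big],\qquad g_\varepsilon(s)=\varepsilon\log(1+e^{-s/\varepsilon}),\quad g_0(s)=(-s)_+.\tag{1.2}
$$

It takes $\varepsilon=\varepsilon_0\gamma^{-1/2}$ and works with tensor train (TT) approximations of the fields

$$
\chi=-g_\varepsilon'(s),\qquad m=-g_\varepsilon'(s)g_\varepsilon(s),\qquad G=A(\xi)^{-1}m.\tag{1.3}
$$

Here $-\gamma m$ is the multiplier and $-\gamma\mathbb E[G]$ is the gradient of the penalty. One purpose of the smoothing is to keep the ranks of these fields small, and [1, Appendix C] reports typical growth like $1/\varepsilon$. We ask: *how much rank does the smoothing actually save?*

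Let $r_\delta$ be the least TT rank that gives relative $L^2$ error $\delta$. Suppose that the data are affine in $\xi$, with $k$th term $O(k^{-p})$.

**Theorem 1.1** (Informal statement of the upper bound, Thm. 3.1). *For every control and every order of the variables, the fields (1.3) satisfy*
$$\log r_\delta\le C\big[(L/\varepsilon)^{1/(2p)}+L\big],\qquad L=\log\frac1{\varepsilon\delta},$$
*with $C$ independent of the number of variables.*

**Theorem 1.2** (Informal statement of the lower bounds, Thm. 4.1). *For each $p>1$ there are two fixed problems A and B on an interval for which $m$ and $G$ have the following ranks, even in the best order of the variables. Here $\kappa>3/4$.*

| Problem | Control | $\varepsilon$ | $\delta$ | $\log r_\delta$ |
|---|---|---|---|---|
| A | solution of (1.2) | $\varepsilon_0\gamma^{-1/2}$ | $\gamma^{-\kappa}$ | $\asymp(\sqrt\gamma\log\gamma)^{1/(2p)}$ |
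| A | solution of (1.2) | $0$ | $\gamma^{-\kappa}$ | $\gtrsim\gamma^{\kappa/(3p)}$ |
| A | any feasible control | small | fixed | $\gtrsim\varepsilon^{-1/(2p)}$ |
| B | solution of (1.2) | $\varepsilon_0\gamma^{-1/2}$ | fixed | $\gtrsim\gamma^{1/(8p)}$ |

The first row covers the tolerances of [1, Section 5.1], where $\gamma\le10^4$ and $\delta\le10^{-6}$.

The exponent arises as follows. We split the parameter domain into $e^{CK}$ product sets, on each of which the state and an adjoint state are known up to $K^{1/2-p}$. The non-affine part of $s$ is a product of these two errors, so it has size $K^{1-2p}$. Balancing $K$ against $K^{1-2p}/\varepsilon$ gives $K=\varepsilon^{-1/(2p)}$.

### 1.2. Context and existing literature

Moreau–Yosida penalties for almost sure constraints are analyzed in [10, 11], and their sampled versions in [12]. Softplus or sigmoid smoothing has been combined with tensor trains for risk measures [2], rare events [9] and state constraints [1]. We know of no earlier sharp rank bound in terms of the smoothing width.

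The state itself has polynomial approximations with dimension-independent algebraic rates [8], and its ranks are studied in [3]. Composition with a steep function is harder. Truncating the expansion and using a full grid gives only $\log r_\delta=O(L(\varepsilon\delta)^{-1/(p-1)})$. For Bayesian densities, sparse polynomial bounds have constants exponential in the inverse noise variance [22], which corresponds to $\log r_\delta=O(1/\varepsilon)$. Our exponent $1/(2p)$ is below $1/2$ for every $p>1$. TT ranks of Gaussian densities are bounded in [20].

The closest precursor of our partition is the piecewise polynomial approximation of [6]. Its cells are coordinate boxes, while ours are products of two general sets. We borrow such products and the associated factorization norm from communication complexity [17], and the idea of exchanging quantized iterates from [23]. We also use adjoint error correction [19], a change of density [15, 21] and Ingham's products [14]. Expanders and matchings are a known device for lower bounds that survive reordering of the variables; see [7].

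**Outline:** Section 2 fixes the setting. Section 3 proves the upper bound. Section 4 constructs the two examples and proves the lower bounds. Two auxiliary proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Notation, tensor trains and kernels

Let $D\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain. Let $\mathbb P$ be any product probability measure on $\Xi=[-1,1]^{\mathbb N}$; tensor Gauss rules are included. For random fields, $\|\cdot\|$ is the norm of $L^2(D\times\Xi)$, or of $L^2(\Xi)$ if there is no spatial variable.

A *train of rank $r$* is a product $C_1(z_1)\cdots C_N(z_N)$, where $z_1,\dots,z_N$ list $x$ and finitely many $\xi_k$ in some order. The $C_i$ are matrix-valued $L^2$ functions with at most $r$ rows and columns, the first being a row and the last a column. A *scalar train* omits $x$. We write $r_\delta(F)$ for the least rank of a train $\tilde F$ with $\|F-\tilde F\|\le\delta\|F\|$.

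A set $I\subset\mathbb N$ splits $\xi=(\xi',\xi'')$ into the variables inside and outside $I$. A *rectangle* is a product $E=E'\times E''$ of Borel sets for this splitting. A function on $E$ is the kernel of an integral operator, with operator norm $\|\cdot\|_{op}$ and nuclear norm $\|\cdot\|_*$. Define
$$\|F\|_{\mathcal S}=\inf\big\{\sup\|U\|\,\sup\|V\|:\ F(\xi',\xi'')=\langle U(\xi'),V(\xi'')\rangle\big\},$$
where $U,V$ are Borel maps into a separable Hilbert space. Direct sums and tensor products show that this norm is countably subadditive and submultiplicative. It has the standard properties

$$
\sup|F|\le\|F\|_{\mathcal S},\qquad\|F\|_*\le\mathbb P(E)^{1/2}\|F\|_{\mathcal S},\qquad\|FH\|_{op}\le\|F\|_{\mathcal S}\|H\|_{op},\tag{2.1}
$$

where $FH$ is the pointwise product.

### 2.2. Elliptic equations with affine random data

Let $a=a_0+\sum_k\xi_ka_k$ and $f=f_0+\sum_k\xi_kf_k$. The sums may be finite.

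**Assumption 2.1.**

- (Ellipticity) $0<\underline a\le a\le\overline a$ on $D\times\Xi$.
- (Decay) $f_0\in L^2(D)$, and $\|a_k\|_{L^\infty}+\|f_k\|_{L^2}\le C_0k^{-p}$ for $k\ge1$, where $p>1$.
- (Regularity) For some $q$ with $\max\{n,2\}<q\le6$, every $A(\xi):W_0^{1,q}(D)\to W^{-1,q}(D)$ has an inverse of norm at most $C_0$.
- (Constraints) $\mathcal U_{ad}\subset L^2(D)$ is bounded, and $\psi$ is Hölder continuous on $\overline D$.

Regularity follows from ellipticity if $n\le2$ [13]. For $n=3$ it holds if $\partial D$ is $C^{1,1}$ and $a$ is uniformly Lipschitz in $x$. In Section 3, the constants $c,C>0$ depend only on $D$ and on the bounds and exponents in this assumption.

### 2.3. Properties of the softplus function

Put $\phi_0(\sigma)=1/(1+e^\sigma)$ and $\phi_1(\sigma)=\phi_0(\sigma)\log(1+e^{-\sigma})$. Then $\chi=\phi_0(s/\varepsilon)$ and $m=M(s)$, where $M(v)=\varepsilon\phi_1(v/\varepsilon)$. For $\varepsilon=0$ we set $M(v)=(-v)_+$.

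**Lemma 2.2.**

(a) *Each $\phi\in\{\phi_0,\phi_1\}$ satisfies $|(\log\phi)'|\le2$ on $\mathbb R$. It is holomorphic near the strip $|\operatorname{Im}z|\le1$, and $|\phi(z)|\le2\phi(\operatorname{Re}z)$ on that strip.*

(b) *$M$ is nonincreasing, and $\frac12(-v)_+\le M(v)\le|v|+\varepsilon$. If $\varepsilon>0$ and $v\ge-N\varepsilon$, then $c_N\le M(v)/(\varepsilon e^{-2v/\varepsilon})\le1$.*

(c) *$\int M''(v)\cos(tv)\,dv\ge e^{-\pi\varepsilon|t|}$ for all real $t$.*

*Proof.* Both factors of $\phi_1$ have logarithmic derivative in $[-1,0]$. For $\tau\ge0$ and $|\vartheta|\le1$ we have $|1+\tau e^{i\vartheta}|\ge(1+\tau)/\sqrt2$. Integrating the reciprocal in $\tau$ gives $|\log(1+\tau e^{i\vartheta})|\le\sqrt2\log(1+\tau)$. This proves (a).

Part (b) follows from $(-v)_+\le g_\varepsilon(v)\le(-v)_++\varepsilon$ and from $e^{2\sigma}\phi_1(\sigma)=\frac{\log(1+\tau)}{\tau(1+\tau)}$, where $\tau=e^{-\sigma}$.

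In (c), $M''$ is the Dirac mass if $\varepsilon=0$. Otherwise put $\ell(\sigma)=\log(2\cosh(\sigma/2))$. Then $\phi_1=(\frac12-\ell')(\ell-\frac\sigma2)$, so the even part of $\phi_1''$ is $\ell''+\frac12(\sigma\ell'')'$. The logistic density $\ell''$ has Fourier transform $\Lambda(\omega)=\pi\omega/\sinh\pi\omega$. The even part therefore has transform $\Lambda-\frac12\omega\Lambda'\ge\Lambda\ge e^{-\pi|\omega|}$. ∎

## 3. Upper bound on the ranks

**Theorem 3.1.** *Let Assumption 2.1 hold. Let $u\in\mathcal U_{ad}$, $0<\varepsilon\le1$, $0<\delta\le\frac12$ and $L=\log\frac1{\varepsilon\delta}$. Then, for $F\in\{\chi,m,G\}$,*
$$\log r_\delta(F)\le C\big[(L/\varepsilon)^{1/(2p)}+L\big].$$
*This rank suffices in any prescribed order of the variables.*

The proof rests on four lemmas. The first puts point values of the state into a Hilbert space, although they are unbounded on $H_0^1(D)$ when $n\ge2$. A *box* is a product of intervals with centre $\xi^0$ and half-widths $\omega_k\le1$. On a box we write $\zeta=\xi-\xi^0$.

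**Lemma 3.2.** *There is a partition of $\Xi$ into at most $C$ boxes with the following property. For each box and each $x\in D$,*
$$y(x,\xi)=\langle h,(I-X)^{-1}\mathsf f\rangle,\qquad X=\sum_k\zeta_kX_k,\quad\mathsf f=\mathsf f_0+\sum_k\zeta_k\mathsf f_k,$$
*where the vectors $h,\mathsf f_k$ and operators $X_k$ belong to a separable Hilbert space and satisfy*
$$\|h\|+\|\mathsf f_0\|\le C,\qquad\|\mathsf f_k\|+\|X_k\|\le Ck^{-p},\qquad\sum_k\omega_k\|X_k\|\le\tfrac14.$$

The proof is in Appendix A.

**Lemma 3.3.** *Let $\|v_k\|\le k^{-p}$ in a Hilbert space, and let $0<\eta\le1$. Then $\{\sum_k\zeta_kv_k:|\zeta_k|\le1\}$ is covered by $\exp(C\eta^{-2/(2p-1)})$ balls of radius $\eta$.*

*Proof.* Let $K=\lceil\eta^{-2/(2p-1)}\rceil$. For $k\le K$, round $\zeta_k$ to a grid of spacing $(k/K)^p$. There are at most $\prod_{k\le K}3(K/k)^p\le(3e^p)^K$ outcomes. The remainder lies in
$$Z=\Big\{\sum_k\zeta_kv_k':|\zeta_k|\le1\Big\},\qquad v_k'=\min\{1,(k/K)^p\}\,v_k.$$
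The Gaussian width of $Z$ is at most $\sum_k\|v_k'\|\le CK^{1-p}$. By Sudakov's inequality [16, Theorem 3.18], a set of Gaussian width $w$ is covered by $\exp(Cw^2/\eta^2)$ balls of radius $\eta$. Since $\eta^2\ge K^{1-2p}$, this number is at most $e^{CK}$ for $Z$. ∎

**Lemma 3.4.** *Fix $x\in D$, a splitting $\xi=(\xi',\xi'')$ and an integer $K\ge1$. There is a partition of $\Xi$ into at most $e^{CK}$ rectangles, on each of which*
$$\|s(x,\cdot)-\bar s\|_{\mathcal S}\le CK^{1-2p}\quad\text{for some constant }\bar s.$$

*Proof.* Work on one box of Lemma 3.2. The state $v=(I-X)^{-1}\mathsf f$ and the adjoint state $z=(I-X^*)^{-1}h$ are bounded by $C$.

Suppose that $\|v-\bar v\|\le\eta\le C$ on a rectangle, with $\bar v$ constant. Then $\|\bar v\|\le C$, and $v=\mathsf f+Xv$ is within $\eta/4$ of
$$\mathsf f+X\bar v=\mathsf f_0+\sum_k\zeta_k(\mathsf f_k+X_k\bar v).$$
The sum splits into a function of $\xi'$ and a function of $\xi''$. By Lemma 3.3, each factor of the rectangle can be divided into $\exp(C\eta^{-2/(2p-1)})$ Borel sets on which its function is within $\eta/8$ of a constant. On every new rectangle, $v$ is within $\eta/2$ of a constant.

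Start from $\bar v=0$ and repeat until the accuracy $\eta_K=K^{1/2-p}$ is reached. The logarithms of the numbers of pieces are bounded by a geometric series with sum at most $CK$. Treat $z=h+X^*z$ in the same way and intersect the two partitions. This gives $e^{CK}$ rectangles on which $\|v-\bar v\|\le\eta_K$ and $\|z-\bar z\|\le\eta_K$.

On such a rectangle, the residuals
$$\Delta=\mathsf f-(I-X)\bar v,\qquad\Delta_*=h-(I-X^*)\bar z$$
are affine in $\zeta$ and have norm at most $2\eta_K$. Fixing a point $(\zeta_0',\zeta_0'')$ of the rectangle, we obtain
$$\Delta(\zeta',\zeta'')=\Delta(\zeta',\zeta_0'')+\big[\Delta(\zeta_0',\zeta'')-\Delta(\zeta_0',\zeta_0'')\big].$$
Each of the two terms depends on one side only, and their norms are at most $2\eta_K$ and $4\eta_K$. The same holds for $\Delta_*$. Hence every constant operator $Y$ satisfies
$$\|\langle\Delta_*,Y\Delta\rangle\|_{\mathcal S}\le36\eta_K^2\|Y\|.\tag{3.1}$$

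Since $v-\bar v=(I-X)^{-1}\Delta$ and $z-\bar z=(I-X^*)^{-1}\Delta_*$,
$$y(x,\xi)=\langle h,\bar v\rangle+\langle\bar z,\Delta\rangle+\langle\Delta_*,(I-X)^{-1}\Delta\rangle.$$
Expand $(I-X)^{-1}$ into the terms $\zeta_{k_1}\cdots\zeta_{k_j}X_{k_1}\cdots X_{k_j}$. The monomial has $\mathcal S$-norm at most $\omega_{k_1}\cdots\omega_{k_j}$. By (3.1), the last inner product has $\mathcal S$-norm at most $36\eta_K^2\sum_{j\ge0}4^{-j}=48K^{1-2p}$.

Finally, $\langle\bar z,\Delta\rangle$ is a sum of two bounded one-sided functions. Divide each factor of the rectangle into $CK^{2p-1}$ sets on which its function varies by at most $K^{1-2p}$. ∎

**Lemma 3.5.** *Let $\phi\in\{\phi_0,\phi_1\}$, $\sigma_0\in\mathbb R$, $R\ge1$ and $0<\delta\le\frac12$. There is an entire function $\Phi$, real on $\mathbb R$, such that*
$$|\Phi(\sigma)-\phi(\sigma_0+\sigma)|\le\delta\,\phi(\sigma_0+\sigma)\ \text{ on }[-R,R],\qquad\max_{|z|\le2R}|\Phi(z)|\le e^{CR\log(2R/\delta)}\phi(\sigma_0).$$

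The proof is in Appendix B.

*Proof of Theorem 3.1.* Let $\phi\in\{\phi_0,\phi_1\}$ and $K=\lceil(L/\varepsilon)^{1/(2p)}\rceil$.

*One splitting.* Fix $x$ and a splitting, and put $F_x=\phi(s(x,\cdot)/\varepsilon)$. On each rectangle $E$ of Lemma 3.4, the function $\sigma=(s-\bar s)/\varepsilon$ satisfies
$$\|\sigma\|_{\mathcal S}\le R:=\max\{1,CK^{1-2p}/\varepsilon\}.$$
By the choice of $K$, we have $R\log(2R/\delta)\le C(K+L)$. Take $\Phi$ from Lemma 3.5 with $\sigma_0=\bar s/\varepsilon$. Cauchy's estimates and submultiplicativity give $\|\Phi(\sigma)\|_{\mathcal S}\le2\max_{|z|\le2R}|\Phi|$. Lemma 2.2(a) gives $\phi(\sigma_0)\le e^{2R}\inf_EF_x$. Hence, by (2.1),
$$\|1_E\Phi(\sigma)\|_*\le e^{C(K+L)}\|F_x\|.$$

Summing over the rectangles yields a function $H$ with $|H-F_x|\le\delta F_x$ and $\|H\|_*\le e^{C(K+L)}\|F_x\|$. Truncating its singular value decomposition at rank $r$ leaves an error of at most $\|H\|_*/\sqrt r$. Thus $F_x$ is within $2\delta\|F_x\|$ of a kernel of rank $e^{C(K+L)}$.

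*All splittings and the spatial variable.* By the regularity assumption, $s$ is uniformly Hölder in $x$. Setting $\xi_k=0$ for $k>N$ changes $s$ by at most $CN^{1-p}$. We can therefore truncate after $N\le e^{CL}$ variables and freeze $x$ on each of at most $e^{CL}$ spatial cells, changing $s$ by at most $\varepsilon\delta/16$. By Lemma 2.2(a), this changes $\phi(s/\varepsilon)$ by a pointwise relative amount of at most $\delta/4$.

If all $N-1$ unfoldings of a function are within $\eta$ of rank $r$, then some train of rank $r$ is within $\sqrt N\eta$ of the function ([18, Theorem 2.2]; see [4] for $L^2$ spaces). On each cell, apply the first step to the truncated data with $\delta/(8\sqrt N)$ in place of $\delta$. This changes $L$ by a bounded factor. Multiply the resulting trains by the indicators of their cells and add them. This proves the claim for $\chi$ and $m$.

*The gradient.* Fix $\lambda\in(1/p,1)$. On a box, let $Y_k=A(\xi^0)^{-1}\nabla\cdot(a_k\nabla\,\cdot)$, acting on $H_0^1(D)$. Choose $C$ boxes so small that $\sum_k(\omega_k\|Y_k\|)^\lambda\le\frac12$. Then $A(\xi)^{-1}$ is the sum of the terms
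$$\zeta_{k_1}\cdots\zeta_{k_j}Y_{k_1}\cdots Y_{k_j}A(\xi^0)^{-1},$$
whose supremum norms form a bounded sequence in $\ell^\lambda$. As in [8], keeping the $N'$ largest terms leaves an error of at most $C(N')^{1-1/\lambda}$. Each term, including the indicator of its box, acts on trains without increasing the rank. So $G$ is within $\delta\|m\|$ of a train of rank $e^{C(K+L)}$.

It remains to compare $\|m\|$ with $\|G\|$. For fixed $\xi$, the function $\log m$ has Hölder constant at most $C/\varepsilon$. Hence $m\ge\frac12\max m$ on a ball in $D$ of radius $c\varepsilon^C$. Testing with a bump on this ball gives $\|m\|_{H^{-1}}\ge c\varepsilon^C\|m\|_{L^2}$. Since $\int_DGm\ge c\|m\|_{H^{-1}}^2$, we obtain $\|G\|\ge c\varepsilon^C\|m\|$. Replacing $\delta$ by $c\varepsilon^C\delta$ finishes the proof. ∎

## 4. Lower bounds for one-dimensional elliptic examples

From now on the $\xi_k$ are uniformly distributed. We denote the solution of (1.2) by $u^{\gamma,\varepsilon}$.

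**Theorem 4.1.** *For every $p>1$ there are two problems, A and B, that satisfy Assumption 2.1 with $n=1$. Both have a deterministic load, a strictly convex quadratic cost, a Slater point and an active state constraint. For each $\varepsilon_0>0$ and $\kappa>3/4$ there are $c,C,\delta_0>0$ such that the following hold for $F\in\{m,G\}$ and all large $\gamma$.*

(i) *In Problem A, at $u^{\gamma,\varepsilon}$ with $\varepsilon=\varepsilon_0\gamma^{-1/2}$,*
$$c(\sqrt\gamma\log\gamma)^{1/(2p)}\le\log r_{\gamma^{-\kappa}}(F)\le C(\sqrt\gamma\log\gamma)^{1/(2p)}.$$

(ii) *In Problem A, at $u^{\gamma,0}$ with $\varepsilon=0$, we have $\log r_{\gamma^{-\kappa}}(F)\ge c\gamma^{\kappa/(3p)}$.*

(iii) *In Problem A, at every feasible control and for all small $\varepsilon>0$, we have $\log r_{\delta_0}(F)\ge c\varepsilon^{-1/(2p)}$.*

(iv) *In Problem B, at $u^{\gamma,\varepsilon}$ with $\varepsilon=\varepsilon_0\gamma^{-1/2}$, we have $\log r_{\delta_0}(F)\ge c\gamma^{1/(8p)}$.*

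The upper bound in (i) is Theorem 3.1. For the lower bounds, we first construct a random resistance $Q$ whose rapid oscillations are almost orthogonal to all trains of small rank.

### 4.1. A random resistance

For $j\ge2$, choose a 3-regular graph on $\mathcal V_j=\{2^j,\dots,2^{j+1}-1\}$ in which every bisection is crossed by at least $c2^j$ edges. Such graphs exist by [5]. Number the edges of all these graphs consecutively by $l=1,2,\dots$, and put $\varphi_l(z)=\sqrt2\sin(2\pi lz)1_{[1,2]}(z)$. For a small $\rho=\rho(p)>0$, define $\beta_1(z)=\rho\sin(\pi z)1_{[0,1]}(z)$, $\beta_2=\beta_3=0$, and
$$\beta_k=b_k\sum_{l\ni k}\varphi_l,\qquad b_k=\rho2^{-jp}\quad(k\in\mathcal V_j).$$
Then $\|\beta_k\|_{L^\infty}\le C\rho k^{-p}$, and we require $\sum_k\|\beta_k\|_{L^\infty}\le\frac18$. Orthonormality of the $\varphi_l$ gives

$$
\Big\|\sum_{k\ge4}t_k\beta_k\Big\|_{L^2}^2\le6\sum_{k\ge4}b_k^2t_k^2.\tag{4.1}
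$$

Set $\beta=\sum_k\xi_k\beta_k$ and
$$Q=\int_0^2\Big(\frac1{1+\beta}-1\Big)dz=\lambda(\xi_1)+V,\qquad V=\int_1^2\frac{\beta^2}{1+\beta}\,dz.$$
Here $\lambda(\xi_1)$ is the integral over $(0,1)$, and we used $\int_1^2\beta=0$. Note that $|Q|\le1$.

**Lemma 4.2.** *Let $\tilde F$ be a scalar train of rank $r$, let $j\ge2$, and put $b=\rho2^{-jp}$. There are two disjoint groups $\zeta',\zeta''$ of $\nu\ge c2^j$ variables each, indexed in $\mathcal V_j$, with the following properties. Whenever all other variables are frozen, $\tilde F$ is a kernel of rank at most $r$ in $(\zeta',\zeta'')$. The contributions $\beta',\beta''$ of the two groups to $\beta$ satisfy*

$$
\int(\beta')^2=3b^2|\zeta'|^2,\qquad\int(\beta'')^2=3b^2|\zeta''|^2,\qquad\int\beta'\beta''=b^2\,\zeta'\cdot\zeta''.\tag{4.2}
$$

*Proof.* Insert identity factors so that all variables of $\mathcal V_j$ occur in the train. Cut the train at a position that bisects $\mathcal V_j$. At most 13 edges meet the endpoints of a given edge or their neighbours. A greedy choice among the crossing edges therefore gives an induced matching of size $\nu\ge c2^j$. Let $\zeta_i'$ and $\zeta_i''$ be the variables at the left and right ends of its $i$th edge. No other edges join these vertices, which gives (4.2). ∎

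A choice of the frozen variables is called a *slice*. Their contribution to $\beta$ on $(1,2)$ is denoted by $\beta^0$.

**Lemma 4.3.** *If $\rho$ is small enough, every scalar train $\tilde F$ of rank $r$ satisfies*
$$\big|\mathbb E[e^{itQ}\tilde F]\big|\le C\sqrt r\,e^{-c|t|^{1/(2p)}}\|\tilde F\|\qquad(t\in\mathbb R).$$

*Proof.* It suffices to treat large $t>0$. Choose $j$ such that $\tau=2tb^2\in[4^{-p},1]$, so that $2^j\asymp t^{1/(2p)}$. Apply Lemma 4.2. On a slice, we have on $(1,2)$
$$\frac1{1+\beta}=\sum_{k,l\ge0}(-1)^{k+l}\binom{k+l}{k}\frac{(\beta')^k(\beta'')^l}{(1+\beta^0)^{k+l+1}}.$$
Terms with $k=0$ or $l=0$ depend on one group only. The integral of any other term is an $L^2(1,2)$ inner product of a function of $\zeta'$ and a function of $\zeta''$. By (4.2), its $\mathcal S$-norm is at most $C(C\rho)^{k+l-2}b^2\nu$. In the term $k=l=1$ we have $(1+\beta^0)^{-3}=1+O(\rho)$. Consequently
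$$tQ=Q'(\zeta')+Q''(\zeta'')+\tau\,\zeta'\cdot\zeta''+\mathcal R,\qquad\|\mathcal R\|_{\mathcal S}\le C_1\rho\nu,$$
with $Q',Q''$ real and $C_1$ independent of $\rho$.

The kernel $e^{i\tau zz'}$ on $[-1,1]^2$ has Hilbert–Schmidt norm $1$ for the uniform probability measure, and it does not have rank one. By compactness, its operator norm is at most $e^{-c_1}$ for all $\tau\in[4^{-p},1]$, where $c_1=c_1(p)>0$. Its $\nu$th tensor power is $e^{i\tau\zeta'\cdot\zeta''}$. Expanding $e^{i\mathcal R}$ and using (2.1), we obtain
$$\|e^{itQ}\|_{op}\le e^{(C_1\rho-c_1)\nu}\le e^{-c_1\nu/2}$$
for small $\rho$.

The expectation over the slice is at most $\|e^{itQ}\|_{op}\|\tilde F\|_*$ in modulus. The nuclear norm of $\tilde F$ is at most $\sqrt r$ times its $L^2$ norm on the slice. Averaging over slices completes the proof. ∎

Put $\bar Q=Q-\min Q=\lambda(\xi_1)-\lambda(1)+V$. Lemma 4.3 with $\tilde F=1$ shows that $\bar Q$ has a smooth density $\varrho$, bounded together with all its derivatives. Since $-\lambda'\asymp1$, the variable $\lambda(\xi_1)-\lambda(1)$ has density $\asymp1_{[0,2\theta_0]}$, where $2\theta_0=\lambda(-1)-\lambda(1)\le1$. It is independent of $V\ge0$, so

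$$
\varrho(v)\asymp\mathbb P(V\le v)\qquad(v<2\theta_0).\tag{4.3}
$$

In particular, $\varrho$ is comparable to a nondecreasing function on this half-line. It is positive on $(0,2\theta_0)$, because $V$ is continuous and $V(0)=0$. Hence the density of $Q$ is positive near $0$.

### 4.2. The two control problems

Let $D=(-6,6)$ and
$$a(x,\xi)=1+\beta(x-1)+\beta(x+3)+\beta(x+5).$$
Let $\varsigma=-1$ in Problem A and $\varsigma=1$ in Problem B. Choose a smooth function $P$ with zero mean on each half of $D$, such that $P=0$ on $[-\frac12,\frac12]$, $P=1$ on $[1,3]$ and $P=\varsigma/2$ on $[-5,-1]$. Put $f=P'$. Then
$$\int_0^6\frac1a=6+Q,\qquad\int_{-6}^0\frac1a=6+2Q,\qquad\int_0^6\frac Pa=Q,\qquad\int_{-6}^0\frac Pa=\varsigma Q.$$
The uncontrolled state $y_f$ therefore satisfies $ay_f'=\frac{(1+\varsigma)Q}{12+3Q}-P$. For $|x|\le\frac12$, this gives $y_f=Q$ in Problem A and $y_f=(Q^2+2xQ)/(12+3Q)$ in Problem B.

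Choose $w\in C_c^\infty(D)$ with $0\le w\le1$ and $w=1$ on $[-5,5]$, so that $A(\xi)w=-w''$. Let
$$\mathcal U_{ad}=\{-(\theta+\theta_0)w'':|\theta|\le\theta_0\},\qquad J=\frac{\|u\|_{L^2}^2}{2\|w''\|_{L^2}^2}=\tfrac12(\theta+\theta_0)^2.$$
The obstacle is $\psi=\theta_0+\min Q-\Gamma(|x|-\frac14)_+$ in Problem A and $\psi=\theta_0-\Gamma x^2$ in Problem B. Take $\Gamma\ge1$ so large that always $s\ge4$ for $|x|\ge\frac12$. For $|x|\le\frac12$,

$$
\text{A:}\ \ s=\theta+\bar Q+\Gamma(|x|-\tfrac14)_+,\qquad\text{B:}\ \ s-\theta=\Gamma x^2+\frac{Q^2+2xQ}{12+3Q}\asymp x^2+Q^2.\tag{4.4}
$$

In both problems a control is feasible exactly when $\theta\ge0$. The solution of (1.1) is $\theta=0$, and $\theta=\theta_0$ is a Slater point. If $p>2$, then $a$ is also uniformly Lipschitz in $x$, as assumed in [1]. The objective $\mathcal J$ of (1.2) is strictly convex, with

$$
\mathcal J'(\theta)=\theta+\theta_0-\gamma\,\mathbb E\int_DM(s)\,w\,dx.\tag{4.5}
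$$

**Lemma 4.4.** *In Problem A put $s_0=\theta+\bar Q$. For $F\in\{m,G\}$, there is a scalar train $\tilde F$ of rank at most $r_\delta(F)$ with $\|M(s_0)-\tilde F\|\le C\delta\|M(s_0)\|$.*

*Proof.* We have $0\le m\le M(s_0)$, with equality for $|x|\le\frac14$. Hence $\|F\|\le C\|M(s_0)\|$. Choose $\vartheta\in C_c^\infty(-\frac14,\frac14)$ with integral $1$. Then $M(s_0)=\int m\vartheta=-\int G\vartheta''$. Applying a bounded functional in $x$ does not increase the rank of a train. ∎

### 4.3. Ranks along the penalty path

*Proof of Theorem 4.1(i) and (ii).* Let $\theta$ minimize $\mathcal J$. We first show that the density of $s_0$ is almost constant, and not too small, near the kink of $M$.

If $\theta\le-\theta_0/2$, then $\mathbb EM(s_0)\ge c$ by Lemma 2.2(b). Otherwise $\mathcal J'(\theta)\le0$, and (4.5) gives $\mathbb EM(s_0)\ge c/\gamma$. The latter bound thus holds in both cases.

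Put $\eta=\gamma^{-1/4}$ and $\varrho_1=\varrho(\eta-\theta)$. For large $\gamma$, (4.3) gives $\varrho\le C\varrho_1$ on $(-\infty,\eta-\theta]$. Also $M\le Ce^{-c\gamma^{1/4}}$ on $[\eta,\infty)$. It follows that

$$
\varrho_1\ge c/\gamma,\qquad\|M(s_0)\|^2\le C\varrho_1.\tag{4.6}
$$

The Landau–Kolmogorov inequality on a half-line states that $\|\varrho'\|_\infty\le C\|\varrho\|_\infty^{7/8}\|\varrho^{(8)}\|_\infty^{1/8}$. On $(-\infty,\eta-\theta]$ it gives $|\varrho'|\le C\gamma^{1/8}\varrho_1$. Hence the density of $s_0$ equals $\varrho_1(1+O(\gamma^{-1/8}))$ on $[-\eta,\eta]$.

Fix a nonzero, nonnegative $\hat k\in C_c^\infty(1,2)$, and put $k(v)=\int\hat k(\omega)\cos(\omega v)\,d\omega$. This is a Schwartz function. Two integrations by parts and Lemma 2.2(c) give
$$-\int k(Tv)M(v)\,dv=\int\frac{\hat k(\omega)}{(\omega T)^2}\int M''(v)\cos(\omega Tv)\,dv\,d\omega\ge cT^{-2}e^{-2\pi\varepsilon T}.$$

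Let $T\ge\sqrt\gamma$. Then $T\eta\ge\sqrt T$, so the region $|v|>\eta$ contributes $O(T^{-N})$ to the integrals against $k(Tv)$, for every $N$. Moreover $\varrho_1\ge cT^{-2}$. Using $M(v)\le|v|+\varepsilon$, we obtain $\|k(Ts_0)\|^2\le C\varrho_1/T$ and
$$\big|\mathbb E[k(Ts_0)M(s_0)]\big|\ge\varrho_1T^{-2}\big[ce^{-2\pi\varepsilon T}-C\gamma^{-1/8}(1+\varepsilon T)\big].$$
Let $\tilde F$ be the train of Lemma 4.4 for $\delta=\gamma^{-\kappa}$. By (4.6) and the Cauchy–Schwarz inequality,

$$
\big|\mathbb E[k(Ts_0)\tilde F]\big|\ge\varrho_1T^{-2}\big[ce^{-2\pi\varepsilon T}-C\gamma^{-1/8}(1+\varepsilon T)-C\gamma^{-\kappa}T^{3/2}\big].\tag{4.7}
$$

In case (i), take $T=c_2\varepsilon^{-1}\log\gamma$ with $0<2\pi c_2<\min\{\frac18,\kappa-\frac34\}$. In case (ii), take $T=c_2\gamma^{2\kappa/3}$ with $c_2$ small. For large $\gamma$ we have $T\ge\sqrt\gamma$ in both cases, and the right side of (4.7) is at least $cT^{-5}$.

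On the other hand, $k(Ts_0)$ is a superposition of the functions $e^{itQ}$ with $T\le|t|\le2T$, with bounded total weight. By Lemma 4.3, the left side of (4.7) is at most $C\sqrt{r_\delta(F)}\,e^{-cT^{1/(2p)}}$. Therefore $\log r_\delta(F)\ge cT^{1/(2p)}$. ∎

### 4.4. Ranks at a fixed tolerance

*Proof of Theorem 4.1(iii).* Since $s_0\ge0$, Lemma 2.2(b) shows that $M(s_0)$ is comparable, with absolute constants, to a constant multiple of $e^{-2\lambda(\xi_1)/\varepsilon}e^{-2V/\varepsilon}$. Choose $j$ such that $\tau=b^2/\varepsilon\in[4^{-p},1]$, where $b=\rho2^{-jp}$, and put $K=2^j$. The constants up to and including (4.8) do not depend on $\rho$.

The event that $|\xi_k|\le b/b_k$ for all $4\le k<K$ has probability at least $e^{-CK}$. On it, $V\le C\varepsilon K$ by (4.1). Thus $\|e^{-2V/\varepsilon}\|\ge e^{-CK}$. For a large constant $C_2$, the set $\{V\le C_2\varepsilon K\}$ therefore carries a fixed positive fraction of $\|M(s_0)\|^2$.

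Given a scalar train $\tilde F$ of rank $r$, apply Lemma 4.2. Call a slice *good* if it meets this set. On a good slice, $\|\beta^0\|_{L^2}^2\le C\varepsilon K$. Taylor's formula and (4.2) give
$$\frac V\varepsilon=\text{const}+\sum_{i=1}^\nu\Big[h_i'\zeta_i'+h_i''\zeta_i''+\tau\big(3(\zeta_i')^2+3(\zeta_i'')^2+2\zeta_i'\zeta_i''\big)\Big]+O(\rho K).$$
The linear coefficient of the variable $\xi_k$ is $\varepsilon^{-1}\int\beta_k\,(1-(1+\beta^0)^{-2})$. By the dual form of (4.1), the squares of these coefficients sum to at most $Cb^2\varepsilon^{-2}\|\beta^0\|_{L^2}^2\le CK$. Hence $|h_i'|+|h_i''|\le C$ for at least $\nu/2$ indices $i$.

For these indices, the kernels $\exp(-2[\,\cdots])$ lie in a compact family, none of whose members has rank one. Their ratio of operator norm to Hilbert–Schmidt norm is thus at most $e^{-c}$. For the other indices it is at most $1$. Both norms are multiplicative under tensor products and monotone on nonnegative kernels. So on a good slice

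$$
\|M(s_0)\|_{op}\le Ce^{(C\rho-c)K}\|M(s_0)\|_{HS}.\tag{4.8}
$$

Fix $\rho$ so small that the exponent is at most $-c_3K$, with $c_3>0$. By the Eckart–Young theorem, the squared error of $\tilde F$ on a good slice is at least $(1-Cre^{-2c_3K})\|M(s_0)\|_{HS}^2$. Integrating over the good slices, we find that either $r\ge ce^{2c_3K}$ or $\|M(s_0)-\tilde F\|\ge c\|M(s_0)\|$. Since $K\asymp\varepsilon^{-1/(2p)}$, Lemma 4.4 gives the claim for small $\delta_0$. ∎

*Proof of Theorem 4.1(iv).* Consider $\theta=-N\varepsilon$. By (4.4) and the positivity of the density of $Q$ near $0$, we have $s\le-N\varepsilon/2$ on a subset of $D\times\Xi$ of measure at least $cN\varepsilon$, once $\gamma$ is large. Then (4.5) gives $\mathcal J'(-N\varepsilon)\le\theta_0-c\varepsilon_0^2N^2$, which is negative for a large fixed $N$. Hence the minimizer satisfies $\theta\ge-N\varepsilon$, and $m\asymp\varepsilon e^{-2s/\varepsilon}$ by Lemma 2.2(b).

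Let $D_0=(-\frac12,\frac12)$. The Green function of $A(\xi)$ is nonnegative and bounded. For $x,z\in D_0$ it equals
$$\mathcal G(x,z)=\frac{(6+2Q+\min\{x,z\})(6+Q-\max\{x,z\})}{12+3Q}\asymp1.$$
For $x\in D_0$, put $\Psi=m$ if $F=m$, and $\Psi=\int_{D_0}\mathcal G(x,z)m(z)\,dz$ if $F=G$. Put $\Psi=0$ for other $x$. Then $0\le\Psi\le F$, and $\Psi$ depends on $\xi$ only through $v=Q\in[-1,1]$.

Up to a constant factor, $\Psi$ lies between $ce^{-C(x^2+v^2)/\varepsilon}$ and $Ce^{-c(x^2+v^2)/\varepsilon}$ on $D_0$ if $F=m$. The same holds without $x^2$ if $F=G$. The part of $m$ outside $D_0$ is exponentially smaller, since $s-\theta\ge3$ there. In both cases,

$$
\|F\|\le C\|\Psi\|,\qquad\int_{D_0}\|\Psi(x,\cdot)\|_{L^1(-1,1)}^2\,dx\le C\sqrt\varepsilon\,\|\Psi\|^2.\tag{4.9}
$$

Let $\tilde F$ be a train of rank $r$ with $\|F-\tilde F\|\le\delta_0\|F\|$. For small $\delta_0$, we have $\langle\Psi,\tilde F\rangle\ge\frac12\|\Psi\|^2$.

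Let $\varrho_x$ be the density of the image of the signed measure $\tilde F(x,\cdot)\,d\mathbb P$ under $Q$. Since $Q$ has a bounded density, $\|\varrho_x\|_{L^2(\mathbb R)}\le C\|\tilde F(x,\cdot)\|$. Put $T=C_3(\log2r)^{2p}$ with $C_3$ large. Bound the Fourier transform of $\varrho_x$ by Plancherel's theorem on $|t|\le T$, and by Lemma 4.3 on $|t|>T$. Fourier inversion gives $\|\varrho_x\|_{L^\infty}\le C\sqrt T\|\tilde F(x,\cdot)\|$. With (4.9),
$$\tfrac12\|\Psi\|^2\le\int_{D_0}\int\Psi(x,v)\varrho_x(v)\,dv\,dx\le C\sqrt T\,\varepsilon^{1/4}\|\Psi\|^2.$$
Thus $T\ge c\varepsilon^{-1/2}$, that is, $\log2r\ge c\gamma^{1/(8p)}$. ∎

All parts of Theorem 4.1 are now proved.

**Remark 4.5.** For a given control, truncating the examples after $d\le(\varepsilon\delta)^{-C}$ variables changes $m$ and $G$ by a relative amount $O(\delta)$. Hence no rank bound polynomial in both $d$ and $1/\varepsilon$ holds under Assumption 2.1. This is a worst-case asymptotic statement, and it does not conflict with the moderate ranks observed in [1] for $d\le20$.

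**Remark 4.6.** Theorem 3.1 shows that the trains exist, not that cross approximation finds them. One exponent also remains undetermined. At the penalized optimal control with $\varepsilon\asymp\gamma^{-1/2}$ and a *fixed* tolerance, we only place the worst-case log-rank between $c\gamma^{1/(8p)}$ and $C(\sqrt\gamma\log\gamma)^{1/(2p)}$.

## Appendix A. Proof of Lemma 3.2

Fix $\xi^0\in\Xi$ and $x\in D$. The operator $\mathcal T=\nabla A(\xi^0)^{-1}\nabla\cdot$ has norm at most $C$ on $L^q(D;\mathbb R^n)$. The gradient $v=\nabla y$ satisfies $v=\mathsf f+Xv$, where
$$X_kv=\mathcal T(a_kv),\qquad\mathsf f_0=\nabla A(\xi^0)^{-1}(f(\xi^0)+u),\qquad\mathsf f_k=\nabla A(\xi^0)^{-1}f_k.$$
Since $q>n$, the Hahn–Banach theorem gives $h_0$ with $\|h_0\|_{L^{q'}}\le C$ and $y(x)=\int h_0\cdot\nabla y$. Following [15, 21], we find a weighted $L^2$ space on which both $\mathcal T$ and this functional are bounded.

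Put $q_*=q/(q-2)$. Gaussian averaging gives the Marcinkiewicz–Zygmund inequality
$$\Big\|\sum_i|\mathcal Tv_i|^2\Big\|_{L^{q/2}}\le C_4\Big\|\sum_i|v_i|^2\Big\|_{L^{q/2}}.$$
Let $0\le w\in L^{q_*}$. By duality, for every finite family $(v_i)$ the affine function
$$\tilde w\mapsto\sum_i\int|\mathcal Tv_i|^2w-C_4\sum_i\int|v_i|^2\tilde w$$
is nonpositive somewhere on the weakly compact convex set $\{\tilde w\ge0:\|\tilde w\|_{L^{q_*}}\le\|w\|_{L^{q_*}}\}$. These functions form a convex cone. By the minimax theorem, a single $\tilde w$ in this set makes all of them nonpositive.

Start from $w_0=1+|h_0|^{2-q'}$, which is bounded in $L^{q_*}$ because $(2-q')q_*=q'$. Put $w_{j+1}=\tilde w_j$ and $W=\sum_{j\ge0}2^{-j}w_j$. Then
$$\int|\mathcal Tv|^2W\le2C_4\int|v|^2W,\qquad\int|v|^2W\le C\|v\|_{L^q}^2,\qquad\Big|\int h_0\cdot v\Big|^2\le C\int|v|^2W.$$
The space $L^q$ is dense in $L^2(W\,dx;\mathbb R^n)$, and multiplication by $a_k$ has norm at most $\|a_k\|_{L^\infty}$ there. This gives the first two bounds of the lemma, uniformly in $\xi^0$ and $x$, with $h$ the Riesz representative of the functional.

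For the third bound, choose $k_0$ with $\sum_{k>k_0}Ck^{-p}\le\frac18$. Then divide the first $k_0$ coordinates into sufficiently short intervals. ∎

## Appendix B. Proof of Lemma 3.5

Let $C_5$ be a large absolute constant, and put
$$N=\lceil2R+\log(C_5/\delta)\rceil,\qquad\tau=\sum_{j=1}^{6N}\frac9j,\qquad\Omega=\tau+\log(C_5/\delta),\qquad\Pi(z)=\prod_{j=1}^{6N}\frac{\sin(9z/j)}{9z/j}.$$
We have $|\sin z/z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$, so each factor with $j\le3|z|$ gains $\frac13$. Hence

$$
|\Pi(z)|\le3e^{\tau|\operatorname{Im}z|-3|z|}\qquad(|z|\le2N).\tag{B.1}
$$

Define the entire function
$$\Phi(z)=\int_{-N}^N\phi(\sigma_0+v)\,\Pi(v-z)\,\frac{\sin\Omega(v-z)}{\pi(v-z)}\,dv.$$
For $|z|\le2R$, Lemma 2.2(a) gives $|\Phi(z)|\le N\Omega\,e^{2N+2R(\tau+\Omega)}\phi(\sigma_0)$. Since $\Omega\le C\log(2R/\delta)$, this is the required growth bound.

Now let $\sigma\in[-R,R]$. Let $\Gamma_\pm$ be the upper and lower paths from $-N$ to $N$ along the boundary of $[-N,N]+i[-1,1]$. Splitting the sine into exponentials and applying the residue theorem gives
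$$\Phi(\sigma)-\phi(\sigma_0+\sigma)=\sum_\pm\frac{\pm1}{2\pi i}\int_{\Gamma_\pm}\phi(\sigma_0+v)\,\Pi(v-\sigma)\,\frac{e^{\pm i\Omega(v-\sigma)}}{v-\sigma}\,dv.$$
On these paths $1\le|v-\sigma|\le2N$. By Lemma 2.2(a) and (B.1), the integrand is bounded by
$$6\,\phi(\sigma_0+\sigma)\,e^{-|v-\sigma|-(\Omega-\tau)|\operatorname{Im}v|}.$$
The horizontal sides contribute at most $Ce^{-(\Omega-\tau)}\phi(\sigma_0+\sigma)$, and the vertical sides at most $Ce^{-(N-R)}\phi(\sigma_0+\sigma)$. For large $C_5$, their sum is at most $\delta\,\phi(\sigma_0+\sigma)$. ∎
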